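# Rapid Mixing of Grassmannian MCMC for Poly-Matrix-t and Matrix Bingham Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stereographic samplers map Euclidean space to a sphere, which suits the heavy tails created by one unknown scale. An unknown covariance matrix creates tails that are heaviest along low-rank matrices, and the spherical samplers can then lose uniform ergodicity. We study the poly-matrix-$t$ densities
$$\bar\mu(B)\propto\det(Z^\top CZ)^{s/2}\det(Z^\top DZ)^{-(s+N)/2},\qquad Z=(I_k,B^\top)^\top,$$
where $C,D$ are positive definite $N\times N$ matrices and $s>0$. They include the reference posterior of cointegration analysis. We give a rejection-free sampler on the real Grassmannian. From every starting point and for all $C,D$, it reaches total variation error $\varepsilon$ within $\lceil(s+2)(1+\frac12\log(k/\varepsilon))\rceil$ steps. Its absolute spectral gap is at least $2/(s+2)$, which is the exact worst case in every dimension and rank. As a consequence, every real matrix Bingham distribution on a Grassmannian has Poincaré constant at most $1/4$, which is sharp, and can be sampled in time polynomial in the dimension, the eigenvalue spread of its parameter and $\log(1/\varepsilon)$. The proof couples the chain to a walk on a circle and uses an energy that projective maps preserve.

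## 1 Introduction

Random walk Metropolis explores heavy-tailed distributions slowly. One remedy is to run the chain on a compact space. The Stereographic Projection Sampler (SPS) [26] uses a sphere and the Sub-Cauchy Projection Sampler (SCPS) [14] uses a spherical cap; see [7] for a construction on a ball.

Milinanni, Farghly and Yang [21] proved polynomial mixing bounds for SPS and SCPS on $\kappa$-concave targets in $\mathbb R^d$. For fixed $\kappa\in(-1,0)$, their SCPS bound is $\mathcal O(d^{2\beta+2})$, where $\beta>1/2$ depends on $\kappa$. It requires a warm start, derivative bounds and a condition on the scale of the target. They list the relaxation of warm starts as an open problem. Their Bayesian examples are $\kappa$-concave because a single scalar variance has been integrated out.

Multivariate models have an unknown covariance *matrix*. **The objective of this work is to obtain sharp mixing bounds, from every start and for every data set, for a classical family of posteriors produced by integrating out such a matrix.** Let $N=p+k$ with $p,k\ge1$. For $B\in\mathbb R^{p\times k}$, set $Z_B=(I_k,B^\top)^\top$ and
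$$
\bar\mu(B)\propto\frac{\det(Z_B^\top CZ_B)^{s/2}}{\det(Z_B^\top DZ_B)^{(s+N)/2}},\qquad C\succ0,\quad D\succ0,\quad s>0. \tag{1}
$$
These are the 1-1 poly-matrix-$t$ densities with matrix Cauchy tails. When $p,k\ge2$, none of them is $\kappa$-concave, and neither SPS nor SCPS is uniformly ergodic on any of them (Proposition 4.1).

**Motivating examples from Bayesian statistics.** The density (1) is the posterior of the cointegrating vectors under Villani's reference prior [25]; see also [3]. There, $s$ is essentially the sample size. A direct generator exists for $k=1$ [4]. For higher rank, the literature uses importance sampling and Gibbs samplers [3, 18, 25]. We know of no earlier polynomial mixing bound for this family at general rank.

A limit of (1) is the matrix Bingham distribution, with density proportional to $\exp\operatorname{tr}(U^\top HU)$ on the $k$-dimensional subspaces of $\mathbb R^N$. It appears in Bayesian principal component analysis [16, 17] and as the exponential mechanism for private principal components [9]. Polynomial-time samplers are known for $k=1$ [13] and over the complex field [19]. The latter uses a log-concave density on a Gelfand–Tsetlin polytope, and the corresponding real density is not log-concave. Our results cover the real case at every rank.

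**Main contributions.** Write $r=\min\{p,k\}$.

1. We give a sampler for (1) with no tuning parameter and no rejection step. From every start, its mixing time is $\mathcal O((s+1)\log(2r/\varepsilon))$, uniformly in $C$ and $D$ (Theorem 2.1).
2. We determine its worst-case absolute spectral gap exactly. It is $2/(s+2)$ for all $p,k$ (Theorem 2.2).
3. We prove Poincaré and isoperimetric inequalities for the transformed target, with constants independent of $C$ and $D$ (Theorem 2.3).
4. For real matrix Bingham distributions on the Grassmannian, we obtain the sharp uniform Poincaré constant, a Langevin mixing bound independent of $H$, and a sampler with the cost shown below (Theorem 2.4).

| Target | Method | Cost of error $\varepsilon$, from any start |
|---|---|---|
| Density (1) | Grassmannian sampler | $\lceil(s+2)(1+\frac12\log(r/\varepsilon))\rceil$ steps |
| Matrix Bingham | Langevin diffusion | time $\frac12+\frac14\log(r/\varepsilon)$ |
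| Matrix Bingham, eigenvalue spread $\omega$ | Grassmannian sampler, then rejection | $\mathcal O((1+r\omega^2)\log(2r/\varepsilon))$ expected steps |

**Proof techniques.** Each step of the sampler applies a linear map to a subspace and then adds isotropic noise. We couple the chains started from a one-parameter family of subspaces so that they always remain in such a family. The problem then reduces to a walk on a circle, interrupted by arbitrary projective maps. These maps can distort distances without bound, but they preserve the $H^{1/2}$ energy, while the noise dissipates it at a fixed rate.

Several ingredients are classical. The sampler is a form of the noisy power method [15]. Its reversibility expresses the intertwining property of the cosine transform [1, 24]. We also use path coupling [8], Douglas's energy formula [11] and Nash's smoothing argument [23]. Passing to a projective line between two nested subspaces is an established device for proving gaps between Lyapunov exponents [5, 20]. The contribution here is the exact coupling of Proposition 5.1 and its combination with the invariant energy, which removes both the dimension and the data from the rate.

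**Outline.** Section 2 states the results. Section 3 describes the sampler, Section 4 gives the Bayesian applications, and Section 5 reduces the main theorem to two propositions. Section 6 discusses limitations. The remaining proofs are in the appendices.

**Notation.** Let $\mathcal G$ be the Grassmannian of $k$-dimensional subspaces of $\mathbb R^N$, with uniform probability measure $\sigma$. The same letter $U$ denotes a subspace and a frame for it, that is, an $N\times k$ matrix with orthonormal columns. We write $U_\perp$ for a frame of its orthogonal complement, and $G\cdot U$ for the image of the subspace under an invertible matrix $G$. Tangent vectors at $U$ are matrices $X$ with $U^\top X=0$, measured in the Frobenius norm $|\cdot|$.

For real $\nu>m-1$, let $\mathcal W_m(\nu)$ be the Wishart law with identity scale. It is the law of $\Omega\Omega^\top$, where the *Bartlett factor* $\Omega$ is lower triangular with independent entries, $\Omega_{jj}\sim\chi_{\nu+1-j}$, and standard normal entries below the diagonal. If $\Lambda\sim\mathcal W_m(\nu)$ and $W$ is a fixed $m\times j$ frame, then [22, Section 3.2]
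$$
(W^\top\Lambda^{-1}W)^{-1}\sim\mathcal W_j(\nu-m+j),\qquad \mathbb E\Lambda^{-1}=\frac{I_m}{\nu-m-1}\quad(\text{if }\nu>m+1). \tag{2}
$$

## 2 Main Results

Set
$$A=D^{-1/2}CD^{-1/2},\qquad M=A^{1/2},\qquad \rho=\frac{s}{s+2}.$$
The map $B\mapsto\operatorname{span}(D^{1/2}Z_B)$ carries (1) to
$$
\mu(dU)\propto\det(U^\top AU)^{s/2}\,\sigma(dU). \tag{3}
$$
Define the *cosine kernel* $K$ and the transition kernel $T$ of the *Grassmannian sampler* by
$$
K(U,dV)\propto|\det(U^\top V)|^s\,\sigma(dV),\qquad T(U,\cdot)=K(M\cdot U,\cdot). \tag{4}
$$
Section 3 proves (3), shows that $T$ is $\mu$-reversible, and explains how to simulate it.

### 2.1 Mixing from every starting point

**Theorem 2.1 (Uniform mixing).** For all $p,k\ge1$, $s>0$, $A\succ0$ and $n\ge0$,
$$
\delta_n:=\sup_{U\in\mathcal G}\|T^n(U,\cdot)-\mu\|_{\rm TV}\le r\,\rho^{\,n-s-2}.
$$
In particular, for $\varepsilon\in(0,1)$, we have $\delta_n\le\varepsilon$ whenever $n\ge(s+2)\big(1+\frac12\log(r/\varepsilon)\big)$.

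The proof is in Section 5. The eigenvalues of $A$ may be tied, and its condition number is arbitrary. The chain may start at a saddle point or at the minimum of the density.

Let $\|T\|_0$ be the norm of $T$ on the mean-zero functions in $L^2(\mu)$.

**Theorem 2.2 (Exact worst-case rate).** For all $p,k\ge1$ and $s>0$,
$$
\sup_{A\succ0}\|T\|_0=\frac{s}{s+2},\qquad\text{and}\qquad \sup_{A\succ0}\delta_n\ge\tfrac12\rho^n\quad\text{for all }n\ge1 .
$$

The proof is in Appendix A.3. For $s\ge1$, it follows that the bound on $\delta_n$ in Theorem 2.1 is optimal up to a factor of order $r$.

### 2.2 Functional inequalities

Let $\mu^+(E)$ denote the Minkowski content of $E\subset\mathcal G$.

**Theorem 2.3 (Poincaré and isoperimetric inequalities).** Let $s>0$ and $A\succ0$. Put $a=s+N-r-1$ and $b=4(s+1)/(s+2)^2$. For every smooth $f$ and every closed $E\subset\mathcal G$,
$$
\operatorname{Var}_\mu(f)\le\frac1{ab}\int|\nabla f|^2\,d\mu,\qquad
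\mu^+(E)\ge\tfrac34\,b\sqrt a\;\mu(E)(1-\mu(E)).
$$
If $N\ge3$, then $ab\ge1$.

The proof is in Appendix B.1. For $k=1$ and fixed $s$, the isoperimetric bound has order $\sqrt N$. This is the order obtained on the sphere in [21] under radial symmetry and a curvature condition.

### 2.3 The matrix Bingham distribution

For a real symmetric $N\times N$ matrix $H$, let
$$\beta_H(dU)\propto e^{\operatorname{tr}(U^\top HU)}\sigma(dU),\qquad \omega=\lambda_{\max}(H)-\lambda_{\min}(H).$$
Let $P_t$ be the Langevin semigroup on $\mathcal G$ with generator $\mathcal Lf=\Delta f+\langle\nabla\operatorname{tr}(U^\top HU),\nabla f\rangle$.

**Theorem 2.4 (Matrix Bingham at every temperature).** The following hold for all $p,k\ge1$ and all $H$.

(i) $\operatorname{Var}_{\beta_H}(f)\le\frac14\int|\nabla f|^2d\beta_H$ for every smooth $f$. For each $p,k$, no smaller constant works for all $H$.

(ii) $\|P_t(U,\cdot)-\beta_H\|_{\rm TV}\le r\,e^{2-4t}$ for all $U\in\mathcal G$ and $t\ge0$.

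(iii) A sample within total variation distance $\varepsilon$ of $\beta_H$ can be generated with an expected $\mathcal O((1+r\omega^2)\log(2r/\varepsilon))$ steps of the Grassmannian sampler.

The proof is in Appendix B.2.

## 3 The Grassmannian sampler

### 3.1 Projection map

The map $B\mapsto\operatorname{span}(D^{1/2}Z_B)$ is a bijection onto a subset of $\mathcal G$ of full measure. It therefore preserves total variation, and Theorem 2.1 also applies to the chain in the coordinate $B$. For $k=1$ and $D=I$, it is the inverse Sub-Cauchy projection with the observer at the centre of the sphere, with antipodal points identified.

Its Jacobian is classical [10]. If $X$ is a standard Gaussian $N\times k$ matrix, then $\operatorname{span}X\sim\sigma$. Write $X=D^{1/2}Z_BY$ with $Y\in\mathbb R^{k\times k}$. The density of $B$ is proportional to
$$
\int|\det Y|^p\exp\big(-\tfrac12\operatorname{tr}(Y^\top Z_B^\top DZ_BY)\big)\,dY\;\propto\;\det(Z_B^\top DZ_B)^{-N/2}.
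$$
Dividing (1) by this density gives (3).

### 3.2 The sampler

Given the current subspace $U$, one step consists of the following.

1. Compute a frame $W$ for $M\cdot U$.
2. Draw a Bartlett factor $\Omega$ of $\mathcal W_k(k+s)$ and an independent standard Gaussian $N\times k$ matrix $\Xi$.
3. Move to $\operatorname{span}\big(W\Omega+(I-WW^\top)\Xi\big)$.

In an eigenbasis of $A$, a step costs $\mathcal O(Nk^2)$ arithmetic operations and scalar random draws. The next lemma shows that it realizes (4).

**Lemma 3.1 (Gaussian representation).** Let $X\in\mathbb R^{N\times k}$ have density proportional to $|\det(U^\top X)|^se^{-|X|^2/2}$.

(i) In the polar decomposition $X=V\Lambda^{1/2}$, the frame $V$ and the matrix $\Lambda=X^\top X$ are independent. Moreover, $\operatorname{span}V\sim K(U,\cdot)$ and $\Lambda\sim\mathcal W_k(N+s)$.

(ii) We can write $X=(U\Omega+U_\perp\Gamma)Q$, where $Q$ is orthogonal, $\Omega$ is a Bartlett factor of $\mathcal W_k(k+s)$, and $\Gamma$ is a standard Gaussian matrix independent of $\Omega$.

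*Proof.* For $s=0$, these are the usual polar decomposition of a Gaussian matrix and the decomposition $U^\top X=\Omega Q$. The weight for general $s$ factorizes in both:
$$|\det(U^\top X)|^s=|\det(U^\top V)|^s\det(\Lambda)^{s/2}=\prod_j\Omega_{jj}^s.$$
Multiplying by it preserves the independence and gives the stated laws. ∎

The normalizing constant of $K(U,\cdot)$ does not depend on $U$. Since $MU(U^\top AU)^{-1/2}$ is a frame for $M\cdot U$,
$$
\mu(dU)\,T(U,dV)\propto|\det(U^\top MV)|^s\,\sigma(dU)\,\sigma(dV). \tag{5}
$$
The right side is symmetric, so $T$ is $\mu$-reversible.

## 4 Poly-matrix-t distributions

### 4.1 Tail geometry

**Proposition 4.1.** If $p,k\ge2$, the density (1) on $\mathbb R^{d}$, $d=pk$, is not $\kappa$-concave for any $\kappa\ge-\infty$. Neither SPS nor SCPS is uniformly ergodic for it.

*Proof.* Up to positive constants depending on the parameters, $\bar\mu(B)$ is bounded above and below by $\det(I+B^\top B)^{-N/2}$. As $t\to\infty$, it has order $t^{-N}$ at $te_1e_1^\top$ and at $te_2e_2^\top$, but order $t^{-2N}$ at their midpoint. Some upper level set is therefore not convex, which rules out $\kappa$-concavity.

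Uniform ergodicity requires $\bar\mu(B)|B|^{2d}$ to be bounded for SPS [26, Theorem 2.1], and $\bar\mu(B)|B|^{d+1}$ to be bounded for SCPS [14, Theorem 1]. Both fail along $te_1e_1^\top$, because $d+1=N+(p-1)(k-1)>N$. ∎

### 4.2 Cointegration and reduced-rank regression

Consider the rank-$k$ model
$$\mathsf Y=\mathsf XU\alpha+\mathsf E,$$
where $\mathsf Y\in\mathbb R^{n_0\times q}$, $\mathsf X\in\mathbb R^{n_0\times N}$, $U$ is a frame, $\alpha\in\mathbb R^{k\times q}$, and the rows of $\mathsf E$ are independent $\mathcal N(0,\Sigma)$. The basic vector error-correction model has $q=N$, with increments of a time series in $\mathsf Y$ and lagged levels in $\mathsf X$.

Following [25], take $\operatorname{span}U\sim\sigma$. Give $\Sigma$ an inverse Wishart prior with scale $\Psi\succ0$ and $\nu_0>q-1$ degrees of freedom. Given $U$ and $\Sigma$, let the rows of $\alpha$ be independent $\mathcal N(0,v\Sigma)$, where $v>0$.

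**Corollary 4.2.** Suppose that $n_0\ge1$, and that either $q=N$ or $\mathsf X^\top\mathsf X$ is a positive multiple of $I_N$. For every such data set, the posterior of $B$, defined by $\operatorname{span}U=\operatorname{span}Z_B$, has the form (1) with $s=n_0+\nu_0-N>0$. Hence Theorem 2.1 applies to it.

*Proof.* Set
$$C=\mathsf X^\top\mathsf X+v^{-1}I,\qquad S=\Psi+\mathsf Y^\top\mathsf Y,\qquad D=C-\mathsf X^\top\mathsf YS^{-1}\mathsf Y^\top\mathsf X.$$
Since $\mathsf YS^{-1}\mathsf Y^\top\preceq I$, we have $D\succ0$. Integrating out $\alpha$ and then $\Sigma$ gives a density with respect to $\sigma$ proportional to
$$
\det(U^\top CU)^{-q/2}\det\big(S-\mathsf Y^\top\mathsf XU(U^\top CU)^{-1}U^\top\mathsf X^\top\mathsf Y\big)^{-(n_0+\nu_0)/2}.
$$
By the Schur complement identity, the second determinant equals $\det S\,\det(U^\top DU)/\det(U^\top CU)$. In the coordinate $B$, the posterior is thus proportional to
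$$
\det(Z_B^\top CZ_B)^{(n_0+\nu_0-q)/2}\det(Z_B^\top DZ_B)^{-(n_0+\nu_0)/2}\det(Z_B^\top Z_B)^{(q-N)/2}.
$$
If $q=N$, the last factor disappears, and $s>0$ because $\nu_0>N-1$. In the other case it merges with the first factor, and $s>0$ because $n_0\ge N$. ∎

For example, a cointegration model with $\nu_0=N+2$ needs $\mathcal O(n_0\log(2k/\varepsilon))$ steps. No assumption is made about how the data were generated or how well the rank is identified. The second case of the corollary covers any design of full column rank, provided that the prior is specified after whitening the predictors.

## 5 Overview of proof techniques

Let $\mathbb T=\mathbb R/\pi\mathbb Z$ parametrize the lines in $\mathbb R^2$. A *projective map* of $\mathbb T$ is one induced by an invertible $2\times2$ matrix. Let $\xi$ be a random angle with density proportional to $|\cos\xi|^s$. Define the *standard pencil* of subspaces by
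$$
U_\theta=\operatorname{span}(e_1,\dots,e_{k-1},\ \cos\theta\,e_k+\sin\theta\,e_{k+1}),\qquad\theta\in\mathbb T.
$$

### 5.1 The two ingredients

The first ingredient separates the noise into a random linear map, shared by the whole pencil, and an independent motion along it.

**Proposition 5.1 (Coupling along a pencil).** There is a random invertible matrix $g$, independent of $\xi$, such that $g\cdot U_{\theta+\xi}\sim K(U_\theta,\cdot)$ for every $\theta\in\mathbb T$. The law of $g$ does not depend on $\theta$.

The second says that no sequence of projective maps can slow down the resulting walk on the circle.

**Proposition 5.2 (Mixing on the circle).** Let $h_0,h_1,\dots$ be arbitrary deterministic projective maps, and let $\xi_1,\xi_2,\dots$ be independent copies of $\xi$. Set $\theta_{j+1}=h_j(\theta_j)+\xi_{j+1}$. For any two values of $\theta_0$, the two laws of $\theta_n$ are within total variation distance $\rho^{\,n-s-2}$.

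These are proved in Appendices A.1 and A.2.

### 5.2 Proof of Theorem 2.1

An invertible upper triangular matrix $R$ satisfies $R\cdot U_\theta=U_{h(\theta)}$, where $h$ is the projective map given by the block of $R$ with rows and columns $k,k+1$.

Fix an invertible $G_0$ and an angle $\theta_0$. Let $(g_j,\xi_j)_{j\ge1}$ be independent copies of $(g,\xi)$. Given $G_j$, take the QR decomposition $MG_j=O_jR_j$ with positive diagonal. Let $h_j$ be the projective map of $R_j$, and set
$$
G_{j+1}=O_jg_{j+1},\qquad\theta_{j+1}=h_j(\theta_j)+\xi_{j+1},\qquad V_j=G_j\cdot U_{\theta_j}.
$$
Then $M\cdot V_j=O_j\cdot U_{h_j(\theta_j)}$. By Proposition 5.1 and the orthogonal invariance of $K$, the conditional law of $V_{j+1}$ given the past is $K(M\cdot V_j,\cdot)$. Thus $(V_j)$ is a Markov chain with kernel $T$.

The sequence $(G_j,h_j)$ is determined by $G_0$ and the matrices $g_j$. It does not depend on $\theta_0$ or on the angles $\xi_j$. Conditioning on all the $g_j$ and applying Proposition 5.2 gives
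$$
\|T^n(G_0\cdot U_\theta,\cdot)-T^n(G_0\cdot U_{\theta'},\cdot)\|_{\rm TV}\le\rho^{\,n-s-2}. \tag{6}
$$

Any two points of $\mathcal G$ whose intersection has dimension $k-1$ can be written as $G_0\cdot U_\theta$ and $G_0\cdot U_{\theta'}$. Arbitrary $U,V\in\mathcal G$ satisfy $\dim(U\cap V)\ge k-r$. Exchanging basis vectors one at a time therefore joins them by at most $r$ such pairs. Summing (6) along this path and averaging over $V\sim\mu$ proves the bound on $\delta_n$. The last assertion follows from $\log(1/\rho)\ge2/(s+2)$. ∎

## 6 Discussion and Future Directions

For the family (1), the linear group acts on the compactified state space, and the data enter the chain only through this action. A quantity invariant under the action therefore gives bounds that hold for all data. Section 5.2 uses no property of $M$ except invertibility until its final averaging step, so (6) also holds when $M$ changes deterministically at every step.

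Our results concern a specific family and a sampler adapted to it. They complement the bounds of [21], which cover a nonparametric class. Some restriction on the determinant factors is necessary. For $N=2$, the density proportional to $[(1+\cos^2\theta)(1+\sin^2\theta)]^{s/2}$ is a product of two factors of the form (3). It has two modes, separated by valleys that are lower by a factor $(8/9)^{s/2}$.

Two questions remain open here. The cost in Theorem 2.4(iii) is polynomial in $\omega$, whereas part (ii) suggests that a logarithmic dependence may be attainable. It would also be valuable to treat the real Harish-Chandra–Itzykson–Zuber density $\exp\operatorname{tr}(HOH'O^\top)$ when $H'$ has more than two distinct eigenvalues. This requires flags of subspaces, to which Proposition 5.1 does not directly extend.

## Appendix A. Proofs of the mixing results

### A.1 Coupling along a pencil

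For a Euclidean space $F$, let $K_F$ be the cosine kernel with exponent $s$ on subspaces of $F$ of a given dimension.

**Lemma A.1 (Enlarging the ambient space).** Let $F\subseteq F'$ be Euclidean spaces and let $1\le j<\dim F$. There is a random $g\in GL(F')$ with the following property. For every $j$-dimensional $U\subset F$, if $W\sim K_F(U,\cdot)$ is independent of $g$, then $g\cdot W\sim K_{F'}(U,\cdot)$.

*Proof.* If $F=F'$, take $g=I$. Otherwise write $F'=F\oplus F^\perp$ and $m=\dim F$.

Take $X$ as in Lemma 3.1, in the space $F'$ and with $j$ columns. Split it into blocks $X_1,X_2$ along $F,F^\perp$. Since $U\subset F$, the determinant weight involves only $X_1$. The blocks are therefore independent, and $X_2$ is standard Gaussian.

Lemma 3.1(i), applied in $F$, gives $X_1=W\Lambda^{1/2}$. Here $\operatorname{span}W\sim K_F(U,\cdot)$, and $\Lambda\sim\mathcal W_j(m+s)$ is independent of $W$. Hence
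$$
\operatorname{span}\begin{pmatrix}W\\X_2\Lambda^{-1/2}\end{pmatrix}\sim K_{F'}(U,\cdot). \tag{7}
$$

Now draw $\Lambda'\sim\mathcal W_m(2m-j+s)$ and an independent standard Gaussian map $\Gamma:F\to F^\perp$. Put
$$
L=\Gamma(\Lambda')^{-1/2},\qquad g=\begin{pmatrix}I&0\\L&I\end{pmatrix}.
$$
Fix a frame $W$. Given $\Lambda'$, the rows of $LW$ are independent centred Gaussian vectors with covariance $W^\top(\Lambda')^{-1}W$. By (2), the inverse of this covariance has law $\mathcal W_j(m+s)$. So $LW$ has the law of $X_2\Lambda^{-1/2}$ for every $W$, and (7) proves the lemma. ∎

*Proof of Proposition 5.1.* Let $F=\operatorname{span}(e_1,\dots,e_{k+1})$ and $F_0=\operatorname{span}(e_k,e_{k+1})$. The orthogonal complement of $U_\theta$ in $F$ is the line
$$\ell_\theta=\operatorname{span}(-\sin\theta\,e_k+\cos\theta\,e_{k+1})\subset F_0.$$
By the definition of $\xi$, we have $\ell_{\theta+\xi}\sim K_{F_0}(\ell_\theta,\cdot)$. Lemma A.1 for $F_0\subseteq F$ and $j=1$ gives $g_1\in GL(F)$ such that $g_1\cdot\ell_{\theta+\xi}\sim K_F(\ell_\theta,\cdot)$ for all $\theta$.

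Taking orthogonal complements preserves the uniform measure. It also preserves $|\det(U^\top V)|$, since complementary minors of an orthogonal matrix agree up to sign. It therefore carries cosine kernels to cosine kernels. As $(g_1\cdot\ell)^\perp=g_1^{-\top}\cdot\ell^\perp$, we obtain
$$g_1^{-\top}\cdot U_{\theta+\xi}\sim K_F(U_\theta,\cdot).$$
Finally, Lemma A.1 for $F\subseteq\mathbb R^N$ and $j=k$ gives an independent matrix $g_2$. Take $g=g_2(g_1^{-\top}\oplus I_{F^\perp})$. ∎

### A.2 Mixing on the circle

*Proof of Proposition 5.2.* For bounded Borel $\varphi:\mathbb T\to\mathbb R$, put
$$\hat\varphi(m)=\frac1\pi\int_0^\pi\varphi(\theta)e^{-2im\theta}d\theta,\qquad \mathcal S\varphi(\theta)=\mathbb E\,\varphi(\theta+\xi).$$
The function $\mathcal S\varphi$ is continuous, with Fourier coefficients $c_m\hat\varphi(m)$, where $c_m=\mathbb E\cos(2m\xi)$.

**Step 1: the multipliers.** Integrating the derivative of $\cos^{s+1}(t)\sin((2m+1)t)$ over $[-\pi/2,\pi/2]$ gives
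$$
(s+2m+2)\,c_{m+1}=(s-2m)\,c_m,\qquad m\ge0.
$$
Thus $c_1=\rho$, and $|c_m|$ is nonincreasing in $m\ge0$. The identity
$$
(s+2m+2)^2(s+4m^2)-(s-2m)^2\big(s+4(m+1)^2\big)=4s(2m+1)^3
$$
shows that $(s+4m^2)c_m^2$ is nonincreasing as well. Since $c_0=1$,
$$
|c_m|\le\rho,\qquad c_m^2\le\frac{s}{s+4m^2}\qquad(m\ne0). \tag{8}
$$

**Step 2: the invariant energy.** Parseval's identity and $\int_0^\pi\sin^2(mt)/\sin^2t\,dt=\pi|m|$ give Douglas's formula
$$
\mathcal E(\varphi):=\sum_{m\in\mathbb Z}|m|\,|\hat\varphi(m)|^2=\frac1{4\pi^2}\iint_{\mathbb T^2}\frac{(\varphi(\theta)-\varphi(\theta'))^2}{\sin^2(\theta-\theta')}\,d\theta\,d\theta'.
$$
Let $h$ be induced by a matrix $R$, and write $u_\theta=(\cos\theta,\sin\theta)^\top$. Then
$$
|\sin(h(\theta)-h(\theta'))|=\frac{|\det R|\,|\sin(\theta-\theta')|}{|Ru_\theta|\,|Ru_{\theta'}|},\qquad |h'(\theta)|=\frac{|\det R|}{|Ru_\theta|^2}.
$$
A change of variables yields $\mathcal E(\varphi\circ h)=\mathcal E(\varphi)$.

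**Step 3: one step of noise.** Suppose that $0\le\varphi\le1$. Set $\psi=\mathcal S\varphi$ and $J=\sum_m|m|^3|\hat\psi(m)|^2$. Both $\varphi$ and $\psi$ have variance at most $1/4$ under the uniform law. By (8), $|m|c_m^2\le\sqrt s/4$, and
$$
\mathcal E(\psi)\le\frac{\sqrt s}{16},\qquad\mathcal E(\psi)\le\rho^2\mathcal E(\varphi),\qquad\mathcal E(\psi)+\frac4sJ\le\mathcal E(\varphi). \tag{9}
$$
Write $\operatorname{osc}\psi=\sup\psi-\inf\psi$. Hölder's inequality and the Cauchy–Schwarz inequality give, respectively,
$$
\mathcal E(\psi)^3\le\frac{J}{16},\qquad(\operatorname{osc}\psi)^2\le4\Big(\sum_{m\ne0}|\hat\psi(m)|\Big)^2\le8\zeta(3)J\le10J. \tag{10}
$$

**Step 4: iteration.** Let $\varphi_0$ be the indicator of a Borel set, and define $\varphi_{j+1}=(\mathcal S\varphi_j)\circ h_{n-1-j}$ for $0\le j<n$. Then $\varphi_n(\theta)=\mathbb E[\varphi_0(\theta_n)\mid\theta_0=\theta]$, so it suffices to bound $\operatorname{osc}\varphi_n$.

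The functions $\varphi_j$ take values in $[0,1]$, and their oscillations are nonincreasing. Put $x_j=\mathcal E(\varphi_j)$. Step 2, (9) and (10) show that, for $j\ge1$, we have $x_j\le\sqrt s/16$ and
$$
x_{j+1}\le\rho^2x_j,\qquad x_j-x_{j+1}\ge\frac{64}{s}x_{j+1}^3,\qquad x_j-x_{j+1}\ge\frac{2}{5s}(\operatorname{osc}\varphi_{j+1})^2. \tag{11}
$$

Let $l=\lceil s/2\rceil$, so that $2l<s+2$. If $n<2l$, the claimed bound exceeds one. Assume therefore that $n\ge2l$. We may also assume that $x_1,\dots,x_n>0$, since otherwise $\varphi_n$ is constant.

For the first $l$ steps, use the second inequality in (11). The number $y=64x_{j+1}^2/s$ is at most $1/4$, so
$$
x_j^{-2}\le x_{j+1}^{-2}(1+y)^{-2}\le x_{j+1}^{-2}(1-y)=x_{j+1}^{-2}-\frac{64}{s}.
$$
Since $x_1^{-2}\ge64/s$, this gives $x_l\le\frac18\sqrt{s/l}$.

For the next $n-2l$ steps, the first inequality in (11) gives $x_{n-l}\le\rho^{2(n-2l)}x_l$.

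For the last $l$ steps, sum the third inequality in (11). We obtain
$$
(\operatorname{osc}\varphi_n)^2\le\frac{5s}{2l}\,x_{n-l}\le\frac5{16}\Big(\frac sl\Big)^{3/2}\rho^{2(n-2l)}\le\rho^{2(n-2l)},
$$
because $s/l\le2$. As $2l<s+2$, the proposition follows. ∎

### A.3 The exact worst-case rate

*Proof of Theorem 2.2.* By (5), $T$ has a continuous symmetric kernel with respect to $\mu$. It is therefore compact and self-adjoint, and its eigenfunctions with nonzero eigenvalue are continuous. If such an eigenfunction $f$ has mean zero and eigenvalue $\lambda$, then
$$|\lambda|^n\|f\|_\infty=\|T^nf\|_\infty\le2\delta_n\|f\|_\infty.$$
Hence $\|T\|_0^n\le2\delta_n$. Theorem 2.1 and $n\to\infty$ give $\|T\|_0\le\rho$. Both assertions follow once we show that $\|T\|_0$ can approach $\rho$.

Take $M=\operatorname{diag}(\eta^{-1}I_{k-1},I_2,\eta I_{p-1})$. Let $d_1(U)$ and $d_2(U)$ be the minors of $U$ with rows $\{1,\dots,k\}$ and $\{1,\dots,k-1,k+1\}$. By the Cauchy–Binet formula,
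$$
\eta^{k-1}\det(U^\top MV)\longrightarrow d_1(U)d_1(V)+d_2(U)d_2(V)
$$
uniformly as $\eta\downarrow0$.

Let $\vartheta(U)\in\mathbb T$ be the direction of $(d_1(U),d_2(U))$. Rotating the plane $\operatorname{span}(e_k,e_{k+1})$ rotates this vector, so under $\sigma$ its direction is uniform and independent of its length. By (5), the law of $(\vartheta(U),\vartheta(V))$ for a stationary transition converges in total variation to the law with density proportional to $|\cos(\theta-\theta')|^s$. The lag-one correlation of $\cos2\vartheta$ therefore tends to $c_1=\rho$. ∎

## Appendix B. Functional inequalities and the Bingham limit

### B.1 Proof of Theorem 2.3

We use two classical inequalities. Let $\gamma\propto e^{-\phi}$ be a probability measure on an open convex set, with $\nabla^2\phi\succeq I$. For bounded smooth $F$,
$$
\operatorname{Var}_\gamma F\le\mathbb E_\gamma|\nabla F|^2,\qquad \tfrac34\,\mathbb E_\gamma|F-\operatorname{med}F|\le\mathbb E_\gamma|\nabla F|. \tag{12}
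$$
The first is due to Brascamp and Lieb [6]. The second follows from the isoperimetric inequality of Bakry and Ledoux [2], since $\sqrt{2/\pi}>3/4$.

**The cosine kernel.** Fix $U$, take $X$ as in Lemma 3.1, and let $F(X)=f(\operatorname{span}X)$. At $X=V\Lambda^{1/2}$ we have $\nabla F(X)=\nabla f(V)\Lambda^{-1/2}$. By Lemma 3.1(i) and (2),
$$
\mathbb E\big[\,|\nabla F(X)|^2\bigm|V\big]=\frac{|\nabla f(V)|^2}{s+p-1}. \tag{13}
$$

The pair $(\Omega,\Gamma)$ in Lemma 3.1(ii) satisfies the hypothesis of (12), because each diagonal entry of $\Omega$ has at least one degree of freedom. Both $F$ and $|\nabla F|$ are unchanged by right multiplication by $Q$. The gradient in the variables $(\Omega,\Gamma)$ is an orthogonal projection of the full gradient. Thus (12), (13) and Jensen's inequality give
$$
\operatorname{Var}_{K(U,\cdot)}f\le\frac1a\,\mathbb E_{K(U,\cdot)}|\nabla f|^2,\qquad
\tfrac34\sqrt a\;\mathbb E_{K(U,\cdot)}|f-\operatorname{med}f|\le\mathbb E_{K(U,\cdot)}|\nabla f|, \tag{14}
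$$
with $s+p-1$ in place of $a$. Taking orthogonal complements is an isometry that preserves cosine kernels and exchanges $p$ and $k$. So (14) holds with $a=s+\max\{p,k\}-1$, as stated. It extends to Lipschitz $f$ by approximation.

For closed $E$, apply the second inequality to $(1-\operatorname{dist}(\cdot,E)/\eta)_+$ and let $\eta\downarrow0$. This gives
$$
K(U,\cdot)^+(E)\ge\tfrac34\sqrt a\,\operatorname{Var}_{K(U,\cdot)}(\mathbf 1_E). \tag{15}
$$

**The target.** By stationarity and Theorem 2.2, every bounded $f$ satisfies
$$
\int\operatorname{Var}_{T(U,\cdot)}(f)\,\mu(dU)=\operatorname{Var}_\mu f-\operatorname{Var}_\mu(Tf)\ge(1-\rho^2)\operatorname{Var}_\mu f=b\operatorname{Var}_\mu f. \tag{16}
$$
Each $T(U,\cdot)$ is a cosine kernel, so (14) and (16) give the Poincaré inequality. Fatou's lemma gives $\mu^+(E)\ge\int T(U,\cdot)^+(E)\,\mu(dU)$, and (15) and (16) then give the isoperimetric inequality. If $N\ge3$, then $a\ge s+1$, so $ab\ge4(s+1)^2/(s+2)^2\ge1$. ∎

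### B.2 Proof of Theorem 2.4

Let $\mu_s$ and $T_s$ be the target and kernel for $A=e^{2H/s}$. Fix $U$ and set $w(t)=\log\det(U^\top e^{tH}U)$. Let $\Pi_t$ be the orthogonal projection onto $e^{tH/2}\cdot U$. Differentiation gives
$$w'(t)=\operatorname{tr}(\Pi_tH),\qquad w''(t)=|(I-\Pi_t)H\Pi_t|^2.$$
The last matrix has rank at most $r$ and operator norm at most $\omega/2$. By Taylor's theorem,
$$
0\le e_s(U):=\frac s2\log\det(U^\top e^{2H/s}U)-\operatorname{tr}(U^\top HU)\le\frac{r\omega^2}{4s}. \tag{17}
$$
In particular, $d\mu_s/d\beta_H\to1$ uniformly as $s\to\infty$.

**(i)** The constant $1/(ab)$ of Theorem 2.3 tends to $1/4$, which proves the inequality.

For sharpness, take $H=t\operatorname{diag}(I_{k-1},0_2,-I_{p-1})$. The maximizers of $\operatorname{tr}(U^\top HU)$ form the standard pencil. By rotation invariance, $\beta_H$ converges weakly to the uniform law on that pencil as $t\to\infty$. There, the smooth function $f(U)=|U^\top e_k|^2-|U^\top e_{k+1}|^2$ satisfies $f=\cos2\theta$ and $|\nabla f|^2=4\sin^22\theta$. The ratio of its variance to its gradient energy tends to $1/4$.

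**(ii)** By Lemma 3.1(ii), $K(U,\cdot)$ is the law of $\operatorname{span}(U+U_\perp Y)$, where $Y=\Gamma\Omega^{-1}$. For large $s$, the entries of $Y$ are centred, uncorrelated Student variables with $s+1$ degrees of freedom and variance $1/(s-1)$. In particular, $\mathbb E|Y|^3=\mathcal O(s^{-3/2})$ for fixed $N$. The chart $Y$ agrees with normal coordinates up to an error $\mathcal O(|Y|^3)$. For smooth $f$, we therefore have, uniformly in $U$,
$$
Kf=f+\frac{\Delta f}{2s}+o(s^{-1}),\qquad
f(e^{H/s}\cdot U)=f(U)+\frac1s\big\langle(I-UU^\top)HU,\nabla f(U)\big\rangle+\mathcal O(s^{-2}).
$$
Since $\nabla\operatorname{tr}(U^\top HU)=2(I-UU^\top)HU$, it follows that $2s(T_sf-f)\to\mathcal Lf$ uniformly.

Smooth functions form a core for $\mathcal L$ on the compact manifold $\mathcal G$. Convergence of generators on a core implies convergence of the semigroups [12, Chapter 1, Theorem 6.5]. Hence $T_s^{\lfloor2st\rfloor}f\to P_tf$ uniformly for continuous $f$. If $0\le f\le1$, Theorem 2.1 now gives
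$$
|P_tf(U)-\beta_H(f)|\le\lim_{s\to\infty}r\,\rho^{\lfloor2st\rfloor-s-2}=r\,e^{2-4t}.
$$
Such functions determine the total variation distance.

**(iii)** Take $s=1+r\omega^2$. Run $T_s$ from any fixed point for the number of steps in Theorem 2.1 with error $\varepsilon/2$, and call the resulting law $\nu$. Accept the output with probability $\chi(U)=e^{-e_s(U)}$, and otherwise repeat independently. By (17), $e^{-1/4}\le\chi\le1$, so the expected number of runs is less than two.

The accepted sample has law $\chi\nu/\nu(\chi)$, while $\beta_H=\chi\mu_s/\mu_s(\chi)$. For a Borel set $E$, the function $f=\chi\,(\mathbf 1_E-\beta_H(E))$ has oscillation at most one and satisfies $\mu_s(f)=0$. The error on $E$ is therefore
$$\frac{|\nu(f)|}{\nu(\chi)}\le e^{1/4}\|\nu-\mu_s\|_{\rm TV}\le\varepsilon. \qquad ∎$$
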